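\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz-cd}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ax}{\mathfrak{A}}
\newcommand{\Set}{\mathsf{Set}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\cog}{\mathsf{cog}}
\newcommand{\F}{\mathcal{F}}

\title{Chase Termination for Cartesian Theories Using Retracts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the completeness theorem of Meyers, Spivak and Wisnesky for the standard and parallel chase. The theorem says that if a cartesian theory has a finite weakly free model on a finite input, then a chase sequence on that input terminates, provided that it is fair, fires an active trigger at every step, and keeps returning to instances that satisfy the equality-generating dependencies. We show that one of these instances is a retract of the finite model, and is therefore a model itself. The only induction along the chase is the one that proves soundness. The same proof determines which infinite inputs may be allowed. We then recover the fact that the chase computes every finite left Kan extension of a finite set-valued functor along a functor of finitely presented categories.
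\end{abstract}

\noindent\textbf{Keywords:} the chase $\cdot$ cartesian theories $\cdot$ free models $\cdot$ left Kan extensions $\cdot$ retracts

\section{Introduction}

The \emph{chase} repairs a database that violates a set of constraints, by adding the elements and facts that the constraints demand and merging the elements that they equate. Meyers, Spivak and Wisnesky~\cite{MSW} use it to compute left Kan extensions, which they express as free models of \emph{cartesian} theories, that is, theories whose existential quantifiers assert unique existence. Their central result about the chase is a completeness theorem \cite[Section~3.2, Proposition~3]{MSW}: for such a theory, and under fairness assumptions, the chase of a finite input stops whenever the free model is finite. This paper gives a simpler proof of that theorem.

\subsection{Motivation}

It is not obvious that a chase with a finite limit must stop. The chase both creates and merges elements, so it could conceivably go on forever creating elements that are later merged away. This does happen for some fair schedules~\cite[Section~2.3]{BidEval}. The proof in~\cite{MSW} excludes it, under their assumptions, by ranking elements according to when they first appear and analysing a surplus element of least rank.

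We avoid that analysis by looking again at soundness. The usual proof that the chase computes a \emph{free} model shows that a morphism from a chase stage to a model is determined by its effect on the input. That proof needs the target to satisfy only the equality-generating dependencies (egds). So if a stage satisfies the egds, we may take the target to be the stage itself, and its only endomorphism fixing the input is the identity. As soon as the finite model maps into such a stage compatibly with the input, the stage is a retract of the model, and the chase is finished.

\subsection{Related Work}

Termination theorems of this kind go back to Todd--Coxeter coset enumeration; see~\cite{CLW} and \cite[Theorem~6.1]{BLW} for left Kan extensions and~\cite{CMST} for monoids. The only earlier proof that we know for arbitrary cartesian theories is the one in~\cite{MSW}. Several of our ingredients are borrowed.
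\begin{enumerate}
\item That the colimit of a fair chase is a model, and that morphisms into models extend along chase steps (uniquely, in the cartesian case), are parts of the small object argument. See \cite[Section~1.C]{AR}, \cite{MSW} and \cite[Section~2]{BidSem}. Closure of injectivity classes under retracts is also standard.
\item Mapping a finite universal model into a finite stage is the idea behind the completeness of the core chase, due to Deutsch, Nash and Remmel~\cite[Theorem~7]{DNR}. It is used in~\cite{MSW} as well.
\item Suciu, Wang and Zhang~\cite{SWZ} prove a finite convergence lemma for e-graphs, and a termination theorem for egd-fair chases of the theories that encode term rewriting systems. They also observe that there is at most one homomorphism between two e-graphs~\cite[Lemma~11]{SWZ}. Our Lemma~\ref{lem:ext}(b) is an analogue of that observation for chase stages.
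\end{enumerate}

\subsection{Contributions}

In this paper, we:
\begin{itemize}
\item derive soundness and the completeness theorem of~\cite{MSW} from a single extension lemma, allowing infinite signatures, infinite theories and infinite parallel steps; and,
\item show that, under the other hypotheses of that theorem, the chase of a possibly infinite input terminates exactly when the input is merged into finitely many elements at some stage.
\end{itemize}
The statement in~\cite{MSW} lists no finiteness condition on the input, although their algorithms assume one. Example~\ref{ex:infinite} shows that some condition is needed. Our condition is necessary and sufficient, so we prove their statement in every case in which it holds.

\subsection{Outline}

Section~\ref{sec:free} fixes definitions and recalls how left Kan extensions become free models. Section~\ref{sec:chase} proves soundness and completeness, applies them to the algorithm of~\cite{MSW}, and compares the two proofs. No result about the chase is assumed.

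\section{Cartesian Theories, Free Models and Left Kan Extensions}\label{sec:free}

\subsection{Theories and Models}

Fix a many-sorted relational signature. An \emph{instance} $I$ has a set of elements of each sort and a set of well-sorted \emph{facts} $R(u)$, where $R$ is a relation symbol and $u$ is a finite tuple of elements. It is \emph{finite} if it has finitely many elements and finitely many facts in total. A \emph{morphism} is a map on elements that preserves sorts and facts. By a \emph{formula} we mean a finite conjunction of relational atoms and equations between variables. Morphisms preserve the truth of formulas. The letters $x,y,z$ denote finite, possibly empty, tuples of variables.

\begin{definition}
A \emph{dependency} $\xi$ is a constraint $\varphi(x)\Rightarrow\exists y.\,\psi(x,y)$, where $\varphi$ and $\psi$ are formulas. It is a \emph{tgd} if $\psi$ contains no equations, and an \emph{egd} if $y$ is empty and $\psi$ contains only equations.

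A \emph{trigger} in $I$ is a pair $(\xi,u)$ with $I\models\varphi(u)$. A \emph{witness} for it is a tuple $w$ with $I\models\psi(u,w)$. A trigger with no witness is \emph{active}. An instance \emph{satisfies} $\xi$ if it has no active trigger of $\xi$, and is a \emph{model} of a set of dependencies if it satisfies all of them.
\end{definition}

Morphisms carry triggers to triggers and witnesses to witnesses.

\begin{definition}
A \emph{weakly free model} on an instance $I_0$ is a model $A$ with a morphism $a\colon I_0\to A$ through which every morphism from $I_0$ to a model factors. It is \emph{free} if these factorizations are unique.
\end{definition}

\begin{definition}
A \emph{cartesian theory} is a set of axioms $\varphi(x)\Rightarrow\exists!y.\,\psi(x,y)$, where $\varphi$ and $\psi$ are formulas.
\end{definition}

As in~\cite{MSW}, a cartesian theory is rewritten into egds and tgds before it is chased. In each axiom, eliminate by substitution the equations of $\psi$ that involve $y$. This leaves a formula $\varepsilon(x)\wedge\rho(x,z)$, where $\varepsilon$ consists of equations, $\rho$ consists of relational atoms, and $z$ is a subtuple of $y$. For each value of $x$, its solutions $z$ correspond bijectively to the solutions $y$ of $\psi$. The axiom is therefore equivalent to the three dependencies
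\begin{equation}\label{eq:split}
\varphi(x)\Rightarrow\varepsilon(x),\qquad
\varphi(x)\Rightarrow\exists z.\,\rho(x,z),\qquad
\varphi(x)\wedge\psi(x,y)\wedge\psi(x,y')\Rightarrow y=y'.
\end{equation}
From now on $\ax$ is a cartesian theory in this form, and triggers, egds and models are those of $\ax$. We use cartesianness only through the following property.
\begin{itemize}
\item[(U)] \emph{In an instance that satisfies the egds, every trigger has at most one witness.}
\end{itemize}
For a trigger of an egd, the only candidate witness is the empty tuple. For a trigger $(\xi,u)$ of the tgd in~\eqref{eq:split}, the first egd gives $\varepsilon(u)$, so witnesses correspond to solutions of $\psi(u,y)$. The last egd allows at most one of these.

\subsection{Left Kan Extensions as Free Models}\label{sec:kan}

This subsection recalls the reduction of~\cite[Section~2]{MSW}, with their argument. It is needed only for Corollary~\ref{cor:kan}.

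Let $F\colon C\to D$ be a functor between small categories given by generators and equations, and let $I\colon C\to\Set$. The \emph{left Kan extension} is a functor $\Sigma_FI\colon D\to\Set$ with a natural transformation $\eta\colon I\to(\Sigma_FI)F$ such that every natural transformation $I\to JF$ equals $(jF)\circ\eta$ for exactly one $j\colon\Sigma_FI\to J$. It exists because $C$ is small~\cite[Section~X.3]{ML}.

The cartesian theory $\cog(F)$ has a sort for each object of $C$ and each object of $D$. It has a binary relation symbol for each generating arrow of $C$ or $D$, and a further one $\alpha_c\colon c\to Fc$ for each object $c$ of $C$. Its axioms say that these relations are total functions, that the equations of $C$ and $D$ hold, and that $Fg\circ\alpha_c=\alpha_{c'}\circ g$ for each generator $g\colon c\to c'$ of $C$. Thus a model is a triple $(I',J',f)$ consisting of functors $I'\colon C\to\Set$ and $J'\colon D\to\Set$ and a natural transformation $f\colon I'\to J'F$. Let $\mathcal I$ be the instance that agrees with $I$ on the symbols of $C$ and is empty elsewhere.

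\begin{lemma}\label{lem:kan}
The model $(I,\Sigma_FI,\eta)$, with the inclusion of $\mathcal I$, is a free model of $\cog(F)$ on $\mathcal I$.
\end{lemma}
\begin{proof}
A morphism $\mathcal I\to(I',J',f)$ is a natural transformation $i\colon I\to I'$. An extension of it to $(I,\Sigma_FI,\eta)$ is a natural transformation $j\colon\Sigma_FI\to J'$ with $(jF)\circ\eta=f\circ i$, and there is exactly one such $j$.
\end{proof}

\section{Chasing a Cartesian Theory}\label{sec:chase}

\subsection{The Standard and Parallel Chase}

\begin{definition}
Let $\F$ be a set of triggers in $I$. The \emph{parallel chase step} $I\to I'$ that \emph{fires} $\F$ is constructed as follows. For each $(\xi,u)\in\F$, adjoin a tuple $w$ of fresh elements for the existential variables of $\xi$, and add the relational atoms of $\psi(u,w)$ as facts. Then take the quotient by the equations in all of these formulas $\psi(u,w)$. The step is \emph{standard} if $\F$ has one member.
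\end{definition}

The following property is immediate from the construction. It is the universal property of the pushout by which~\cite{MSW} defines the step.
\begin{itemize}
\item[(P)] \emph{The extensions of a morphism $b\colon I\to B$ along $I\to I'$ correspond bijectively to the ways of choosing, for each $(\xi,u)\in\F$, a witness for $(\xi,b(u))$ in $B$.}
\end{itemize}

\begin{definition}
A \emph{chase sequence} is a finite or infinite chain $I_0\to I_1\to\cdots$ of parallel chase steps. We write $\F_n$ for the set fired in $I_n$, $c_{n,m}\colon I_n\to I_m$ for the composite morphism, and $c_m$ for $c_{0,m}$. The sequence is \emph{fair} if every trigger in every $I_n$ has an inactive image in some $I_m$ with $m\ge n$. It \emph{terminates} if it is finite and its last instance, called the \emph{result}, is a model.
\end{definition}

\begin{lemma}\label{lem:ext}
Let $I_0\to\cdots\to I_m$ be a chase sequence and $b\colon I_0\to B$ a morphism.
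\begin{enumerate}
\item[(a)] If $B$ is a model, then $b$ has at least one extension along $c_m$.
\item[(b)] If $B$ satisfies the egds, then $b$ has at most one extension along $c_m$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (P), an extension of $b$ to $I_{k+1}$ is an extension to $I_k$ together with a choice of witnesses for certain triggers in $B$. Each of these triggers has at least one witness in case~(a), and at most one in case~(b), by (U). Induct on $k$.
\end{proof}

A model satisfies the egds, so soundness follows at once.

\begin{corollary}\label{cor:sound}
If a chase sequence terminates with result $I_m$, then $(I_m,c_m)$ is a free model on $I_0$.
\end{corollary}

\subsection{Completeness}

The \emph{colimit} $I_\infty$ of an infinite chase sequence is the disjoint union of the $I_n$, with two elements identified when they have the same image in some $I_m$. Its facts are the images of the facts of the $I_n$. Write $l_n\colon I_n\to I_\infty$ for the canonical morphisms. Every finite tuple of $I_\infty$ has the form $l_n(u)$, and for every formula $\theta$,
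\begin{itemize}
\item[(E)] \emph{if $I_\infty\models\theta(l_n(u))$, then $I_m\models\theta(c_{n,m}(u))$ for all sufficiently large $m$.}
\end{itemize}
This holds for atoms by construction, and hence for finite conjunctions of atoms.

\begin{theorem}\label{thm:main}
Let $\ax$ be a cartesian theory, rewritten as in~\eqref{eq:split}, and let $I_0\to I_1\to\cdots$ be a standard or parallel chase sequence. Assume that
\begin{enumerate}
\item every $\F_n$ contains an active trigger;
\item the sequence is fair;
\item for every $n$, some $I_m$ with $m\ge n$ satisfies all the egds; and
\item $\ax$ has a finite weakly free model $(A,a)$ on $I_0$.
\end{enumerate}
If $I_0$ is finite, then the sequence terminates. For arbitrary $I_0$, it terminates if and only if the image of some $c_n$ has finitely many elements. When it terminates, its result is a finite free model on $I_0$.
\end{theorem}

\begin{proof}
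Suppose that the image of some $c_n$ has finitely many elements. For finite $I_0$ this holds with $n=0$. A finite fair sequence ends in a model, so assume for a contradiction that the sequence is infinite.

\medskip
\emph{Step 1: $I_\infty$ is a model.}
By (E), each trigger in $I_\infty$ is the image of a trigger at some finite stage. By fairness it has a witness at a later stage, and hence in $I_\infty$.

\medskip
\emph{Step 2: some $I_m$ satisfies the egds and admits a morphism $s\colon A\to I_m$ with $s\circ a=c_m$.}
Weak freeness gives $j\colon A\to I_\infty$ with $j\circ a=l_0$. Since $A$ is finite, we can increase $n$ and choose a sort-preserving function $t$ from the elements of $A$ to those of $I_n$ with $l_n\circ t=j$. Consider the assertions
\[
R(t(u))\quad\text{for each fact $R(u)$ of $A$},\qquad\qquad
t(a(v))=c_n(v)\quad\text{for each element $v$ of $I_0$}.
\]
Only finitely many of them are distinct, because $A$ is finite and $c_n$ takes finitely many values. Their images hold in $I_\infty$, so by (E) their images hold in $I_m$ for all large $m$. By assumption~3 we can choose such an $m$ for which $I_m$ satisfies the egds. Put $s=c_{n,m}\circ t$. The first family of assertions says that $s$ is a morphism, and the second says that $s\circ a=c_m$.

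\medskip
\emph{Step 3: $I_m$ is a retract of $A$.}
Lemma~\ref{lem:ext}(a) gives $p\colon I_m\to A$ with $p\circ c_m=a$:
\[
\begin{tikzcd}[column sep=large]
& I_0 \arrow[dl,"c_m"'] \arrow[d,"a"] \arrow[dr,"c_m"] & \\
I_m \arrow[r,"p"'] & A \arrow[r,"s"'] & I_m
\end{tikzcd}
\]
Both $s\circ p$ and $\id_{I_m}$ extend $c_m$ along $c_m$. So Lemma~\ref{lem:ext}(b), with $B=I_m$, gives $s\circ p=\id_{I_m}$.

Now let $(\xi,u)$ be any trigger in $I_m$. The trigger $(\xi,p(u))$ has a witness $w$ in the model $A$, and $s(w)$ is a witness for $(\xi,s(p(u)))=(\xi,u)$. Thus $I_m$ has no active trigger, which contradicts assumption~1. Hence the sequence terminates.

\medskip
Conversely, suppose that the sequence terminates with result $I_m$. This is a free model by Corollary~\ref{cor:sound}. Weak freeness of $A$ gives $s\colon A\to I_m$ with $s\circ a=c_m$, so Step~3 applies and $p\colon I_m\to A$ is injective. Hence $I_m$ is finite, and so is the image of $c_m$.
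\end{proof}

\begin{example}\label{ex:infinite}
\textbf{Assumptions 1--4 alone do not imply termination on an infinite input.}
Take one sort, one unary symbol $P$, and the axioms $\top\Rightarrow P(x)$ and $P(x)\wedge P(x')\Rightarrow x=x'$. They have no existential variables, so they form a cartesian theory. Let $I_0$ have the natural numbers as elements and $P(0)$ as its only fact. The free model on $I_0$ is a single point satisfying $P$.

For $k=1,2,\ldots$ in turn, add the fact $P(k)$ and then merge $k$ with $0$. Every step fires an active trigger, and the egds hold after every merge. The sequence is fair, since the elements of any trigger are eventually merged with $0$. It does not terminate.
\end{example}

\subsection{The Parallel Chase Algorithm}

Let $\ax$ and $I_0$ be finite. Apart from steps that fire nothing, Algorithm~1 of~\cite{MSW} repeats the following round until the current instance is a model.
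\begin{enumerate}
\item[(i)] If there are active triggers of tgds, fire all of them in one step.
\item[(ii)] While there are active triggers of egds, fire all of them in one step.
\end{enumerate}

\begin{corollary}\label{cor:alg}
For a finite cartesian theory and a finite input, this algorithm halts if and only if there is a finite free model on the input. In that case it returns one.
\end{corollary}
\begin{proof}
Every instance produced is finite. So if the algorithm halts, Corollary~\ref{cor:sound} shows that it returns a finite free model.

Suppose that it does not halt. Each step in (ii) lowers the number of elements, so every round ends, and it ends in an instance satisfying the egds. A trigger of an egd is inactive by the end of the current round, and a trigger of a tgd is inactive by the end of the next. The run is therefore an infinite chase sequence satisfying assumptions 1--3 of Theorem~\ref{thm:main}, and so assumption~4 fails.
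\end{proof}

\begin{corollary}\label{cor:kan}
Let $F\colon C\to D$ be a functor between finitely presented categories, and let $I\colon C\to\Set$ take finite values. On the theory $\cog(F)$ and the input $\mathcal I$, the algorithm halts if and only if $\Sigma_FI$ takes finite values. In that case the $D$-part of its result is isomorphic to $\Sigma_FI$.
\end{corollary}
\begin{proof}
The theory, its signature and the input are finite, and free models are unique up to isomorphism. Apply Lemma~\ref{lem:kan} and Corollary~\ref{cor:alg}.
\end{proof}

\subsection{Comparison to Previous Work}

After proving soundness, the argument of~\cite{MSW} proceeds as follows.
\begin{enumerate}
\item It extends soundness to infinite sequences, to show that $I_\infty$ is a free model.
\item It deduces from assumption~4 that $I_\infty$ is finite.
\item It finds a section $i\colon I_\infty\to I_m$ of $l_m$ at a stage that satisfies the egds.
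\item It shows that $i$ is an isomorphism. For surjectivity, it defines the rank of an element, takes an element of least rank outside the image, and identifies the trigger that created it. It then transports that trigger to $I_\infty$, solves it there, and compares the two resulting witnesses in $I_m$.
\end{enumerate}
Of the first three items, we keep only the facts that $I_\infty$ is a model and that finite data in $I_\infty$ appear at a finite stage. We never need $I_\infty$ to be free or finite. The fourth item, which is the core of their proof, is replaced by the equation $s\circ p=\id$. Its comparison of witnesses is in effect a second run of the induction that proves soundness, carried out on elements. Stating Lemma~\ref{lem:ext}(b) for every target that satisfies the egds makes that second run unnecessary.

\section{Conclusion: Completeness and the Core Chase}

The core chase~\cite{DNR} achieves completeness by repeatedly replacing the current instance with a smallest retract of itself. Lemma~\ref{lem:ext}(b) explains why a cartesian theory can do without this operation. A stage that satisfies the egds has no endomorphism fixing the input other than the identity, so it already has no proper retract that fixes the input. Assumption~3 of Theorem~\ref{thm:main} supplies arbitrarily late stages of this kind, and so does the work of the core computation.

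\end{document}
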